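# Snapshot Voting for Imbalanced Data Streams: Sharp Regret Exponents for Error-Minimizing Base Learners of Finite Littlestone Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Online ensembles are usually justified by showing that their models approach the models trained in batch. On a non-stationary stream this says little about their predictions: a learner can agree with batch training at every step and still misclassify every new example. We show that a weighted vote over the *past* models of one such learner closes the gap. Suppose that the base learner minimizes training error over a class of Littlestone dimension $d$ containing the all-negative classifier. On every fixed stream with at most $n$ minority examples, our method, tuned with $n$ and $d$, has expected cost within $O_d((n\ln n)^{(d+1)/(d+2)})$ of the batch optimum. The bound does not depend on the number of majority examples or the cost ratio, and the labels may be arbitrary. The exponent is optimal among ensembles that see the class only through polynomially many members, each fed at fixed, cost-proportional rates bounded away from zero. An extension handles concept drift.

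## 1 Introduction

A system that screens transactions or monitors a patient must act on each observation before it learns the answer. The events that matter are rare, missing one is expensive, and the process that generates them changes over time. Such a system should be judged by the cost of the decisions it actually made.

Wang and Pineau [1] built a family of online cost-sensitive ensembles for this setting by varying the Poisson rates of online bagging and boosting [2]. They used *lossless* base learners, which return the same model whether trained online or in batch. They asked how close an online ensemble comes to its batch counterpart, how quickly, and whether the base learner matters. Their theorems concern the limit of the trained models. For non-stationary streams, where each example is predicted before it is used for training, they gave experiments only.

We study their three questions under this last protocol, with no statistical assumption on the stream. As in [1], the ensemble is a meta-learner: it passes examples to a base learner and receives models back. The benchmark is the cost of the best classifier fitted to the whole stream in hindsight. Our contributions are as follows.

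1. We propose *snapshot voting*, which trains one base learner and votes over its earlier models. If the learner minimizes training error over a class of Littlestone dimension $d$, and the best classifier makes at most $L$ errors, the tuned method has regret $L^{(d+1)/(d+2)}$ up to logarithms and constants depending on $d$. Infinite Littlestone dimension rules out vanishing worst-case average regret for every algorithm [3], [4]. Thus the history of an error minimizer suffices whenever online learning is possible at all.
2. If the class also contains the all-negative classifier, undersampling gives expected cost-sensitive regret $O_d((n\ln n)^{(d+1)/(d+2)})$ on streams with at most $n$ minority examples.
3. We prove that this exponent is optimal for every $d\ge1$ and every integer cost ratio. The lower bound allows polynomially many bagged learners, any fixed cost-proportional rates bounded away from zero, and any rule for combining their present and past models.
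4. Under the assumptions of item 2, a variant competes with classifiers that change $k-1$ times. Its regret is $k^{1/(d+2)}n^{(d+1)/(d+2)}$ up to logarithms and constants depending on $d$.

Section 2 reviews related work and Section 3 defines the setting. Section 4 presents the method, Section 5 states the main theorems, and Section 6 discusses them. Section 7 treats concept drift and Section 8 concludes. All proofs are in the Supplementary Materials at the end.

## 2 Related Work

Keeping old models and weighting them by recent accuracy is a familiar heuristic for data streams [6], [7], [8]. Guarantees for combining error minimizers on arbitrary streams have mostly concerned finite classes. Li and Tewari [9] show that minimizing error on a Bernoulli subsample has vanishing average regret, with a bound polynomial in the size of the class. Qiao and Valiant [10] bound the excess risk of error minimization on a randomly chosen window, again in terms of the size of the class. Gofer et al. [11] and Hazan and Koren [12] exploit the set of experts that have been leaders. Those bounds depend on the number of distinct leaders or on the size of the class. In our setting the class may be infinite and every example may produce a new leader.

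When the class is known, the Littlestone dimension determines the optimal regret [3], [4], which is $\Theta(\sqrt{dL}+d)$ if the best classifier makes at most $L$ errors [5]. The algorithms attaining it need much more information about the class than a base learner provides.

The closest work is by Assos et al. [13]. On noise-free streams they run multiplicative weights over a growing pool of consistent models and make $2^{O(d)}$ mistakes; see also [14], [15]. On noisy streams they simulate many copies of that algorithm on hypothetical labelings. This gives square-root regret with $t^{2^{O(d)}}$ oracle calls in round $t$. Attias, Hanneke and Ramaswami [16] study how far the number of calls can be reduced, again by querying hypothetical labelings. These methods can have smaller regret than ours because they use stronger access to the class. To our knowledge, no earlier algorithm has a polynomial rate on noisy streams for all Littlestone classes using only models fitted to prefixes of the actual stream, and the best rate for such access was not known.

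We use several known devices: cost-proportionate sampling [17], fixed share over a growing set of experts [18], [19], updating only on rounds of appreciable loss [13], and the be-the-leader argument [20]. Bounding a family by splitting it repeatedly is the idea behind stable regularity [21]. The new steps are the covering lemma for sequences of leaders (Lemma 1) and the matching construction (Supplement C).

## 3 Technical Background

### 3.1 Streams, costs and base learners

A stream is a sequence $(x_t,y_t)\in\mathcal X\times\{0,1\}$, $t=1,\dots,N$, fixed in advance. It has $N^+$ positive (minority) examples. For a cost ratio $C\ge1$, an error on label $y$ costs $c(y)$, where $c(1)=1$ and $c(0)=1/C$.

Before seeing $y_t$, the learner announces the probability $\hat y_t\in[0,1]$ with which it predicts positive. For a class $\mathcal H\subseteq\{0,1\}^{\mathcal X}$, its regret is
$$
\mathbb E\sum_{t=1}^N c(y_t)|\hat y_t-y_t|-L^*,\qquad L^*=\min_{h\in\mathcal H}\sum_{t=1}^N c(y_t)|h(x_t)-y_t|.
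$$

The base learner is cost-insensitive and returns members of $\mathcal H$. It has *slack* $\sigma\ge0$ if its model always makes at most $\sigma$ more errors on its training set than the best member of $\mathcal H$. It is an *error minimizer* if $\sigma=0$. Ties may be broken arbitrarily.

A complete binary tree with an instance at each internal node is *shattered* by $\mathcal H$ if the labels along every root-to-leaf path are realized by some $h\in\mathcal H$. The *Littlestone dimension* is the greatest depth of a shattered tree. It equals the optimal deterministic mistake bound on noise-free streams [3]. For example, the rules that flag at most $d$ identifiers from an infinite set have dimension $d$. Constants in $O_d(\cdot)$ depend only on $d$.

### 3.2 Resampling ensembles

A *resampling ensemble* runs $M$ copies of the base learner. After $y_t$ is revealed, copy $m$ receives $k_{m,t}$ replicas of the example. Each copy draws its counts afresh from one of two fixed laws:

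- $\mathrm{Poisson}(\lambda_m c(y_t))$, for a rate $\lambda_m>0$;
- $\mathrm{Bernoulli}(c(y_t))$, in which case we put $\lambda_m=1$.

The prediction may be any randomized function of $x_t$, the earlier examples and counts, and all models returned so far. The ensemble may know $N$, $C$, $d$ and a bound on $N^+$. It has no other information about $\mathcal H$.

Online UnderOverBagging [1] is the case $\lambda_m=Cm/M$ with a majority vote of the current models. That vote can fail even when $d=1$. Let $\mathcal H$ consist of the all-negative classifier and the indicators of single integers, and let the stream be $(1,0),(2,0),\dots$. A lossless error minimizer may return the indicator of one plus the largest integer it has seen. With a positive probability that does not depend on $t$, all members receive example $t-1$, and then all misclassify example $t$. The expected cost is linear in $N$, although $L^*=0$.

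## 4 Methods

In this example every model is wrong only just after it is trained, so an older model would have done well. Snapshot voting keeps older models and learns which of them to trust.

---

**Algorithm 1: Snapshot Voting**

**Input:** a base learner, $C\ge1$, $\varepsilon\in(0,1/8]$

1. Store the untrained model as $g_0$. Set $p(0)=1$ and $i=0$.
2. **For** $t=1,2,\dots$:
   1. Compute $f_t=\sum_{j=0}^i p(j)g_j(x_t)$.
   2. Predict $\hat y_t=(f_t-2\varepsilon)/(1-4\varepsilon)$, clipped to $[0,1]$.
   3. Observe $y_t$. With probability $1-c(y_t)$, discard the example and go to the next $t$.
   4. Train the base learner on $(x_t,y_t)$.
   5. **If** $|f_t-y_t|>2\varepsilon$, call the round *active* and do the following.
      - Multiply $p(j)$ by $1-\varepsilon$ whenever $g_j(x_t)\ne y_t$, and normalize.
      - Increase $i$ by one. Store the current model as $g_i$, with $p(i)=0$.
      - Set $p(j)\leftarrow\frac{i}{i+1}p(j)+\frac1{(i+1)^2}$ for $j=0,\dots,i$.

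---

The base learner sees each example at most once, with its true label. The ensemble itself stores models but no examples. The last update gives every stored model a small weight, so that the vote can move quickly to any of them. Clipping makes a nearly unanimous correct vote cost nothing, which prevents easy majority examples from accumulating cost.

## 5 Theoretical Analysis

With equal costs the algorithm is deterministic, and the following bound holds for every sequence.

**Theorem 1.** *Let $C=1$. Let $\mathcal H$ have Littlestone dimension at most $d$, and let the base learner have slack $\sigma$. Suppose $L^*\le L$, and put*
$$
K=\left(\frac{4\,(1+\ln(2L+2\sigma+1))}{\varepsilon}\right)^{d}. \tag{1}
$$
*Then Algorithm 1 satisfies*
$$
\sum_{t=1}^N|\hat y_t-y_t|\le B:=(1+13\varepsilon)L^*+3K\sigma+\frac{6K}{\varepsilon}\ln\frac{4K}{\varepsilon^2},
$$
*and at most $8B/\varepsilon$ rounds are active.*

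**Theorem 2.** *Let $\mathcal H$ have Littlestone dimension at most $d$ and contain the all-negative classifier. Let the base learner be an error minimizer. For $n\ge2$, take*
$$
\varepsilon=\min\left\{\tfrac18,\ \left(\ln^{d+1}(n)/n\right)^{1/(d+2)}\right\}.
$$
*For every $C\ge1$ and every stream with $N^+\le n$, Algorithm 1 has regret*
$$
O_d\left((n\ln n)^{\frac{d+1}{d+2}}\right)
$$
*and stores $O_d(n^{1+1/(d+2)})$ models.*

**Theorem 3.** *For each $d\ge1$ there are $\kappa_d,\kappa_d'>0$ with the following property. Let $C\ge1$ be an integer. Consider any resampling ensemble with $M$ members whose rates are at least $\lambda\in(0,1]$, and let $n\ge\kappa_d'\lambda^{-2}\ln^{d+2}(2Mn)$ be a positive integer. Then there are a class of Littlestone dimension at most $d$ containing the all-negative classifier, a lossless error minimizer for it, and a stream with $N^+\le n$, on which the regret is at least*
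$$
\kappa_d\,\frac{\lambda\, n^{\frac{d+1}{d+2}}}{\ln^{d+1}(2Mn)}.
$$

Algorithm 1 is a resampling ensemble with $M=1$ and $\lambda=1$. Theorems 2 and 3 therefore identify $(d+1)/(d+2)$ as the optimal exponent when $\lambda$ is fixed and $M$ is polynomial in $n$.

The analysis also covers a variant that always predicts with a single member of $\mathcal H$.

**Corollary 1.** *Let $C=1$, and let the base learner be an error minimizer over a class of Littlestone dimension at most $d$. Make every round active and predict with a model drawn from $p$. With $\varepsilon$ chosen as in Theorem 2 for $n=N\ge2$, the regret is $O_d((N\ln N)^{(d+1)/(d+2)})$.*

## 6 Discussion of the Results

The upper bound rests on a property of sequences of leaders. An error minimizer may change its model at every step. Even so, the stream can be cut into at most $K$ pieces, on each of which a model *already available at the start of the piece* nearly keeps up with the batch optimum. If more pieces were needed, some example would separate many early models from many late ones. Repeating this separation would produce a shattered tree deeper than $d$.

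The lower bound explains why the rate is worse than a square root. A visible classifier occasionally gains on the others by luck. Behind it, a hidden classifier can collect correct positive predictions without ever becoming the leader. It then gets its own chance to be lucky. These gains add up, while all the models the ensemble has seen remain uninformative about the next label.

The choice of base learner therefore matters, through its Littlestone dimension. The classes in Theorem 3 have VC dimension at most one, so the effect has no counterpart for independent data. Theorem 3 also shows that diversity from bagging at rates bounded away from zero cannot improve the worst-case exponent.

Exact minimization is not essential. For slack $\sigma\le n$, repeat the proof of Theorem 2 with
$$
\varepsilon=\min\{1/8,\max\{n^{-1/(d+2)},(\sigma/n)^{1/(d+1)}\}\}.
$$
The regret is then $n^{(d+1)/(d+2)}+n^{d/(d+1)}\sigma^{1/(d+1)}$, up to logarithms and constants depending on $d$. At the other extreme, $L=\sigma=0$ in Theorem 1 recovers the known $2^{O(d)}$ mistake bound [13], [14].

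The results have three limitations. The constants grow exponentially with $d$, which is unavoidable with oracle access even on noise-free streams [14], [15]. The discriminant and naive Bayes learners used in [1] are not error minimizers, and on real-valued features their classes have infinite Littlestone dimension, so they are not covered. Finally, Theorem 3 does not apply to boosting, whose sampling rates depend on earlier predictions, or to methods that create synthetic examples.

## 7 Learning in Non-stationary Environments

The preceding theorems allow any stream but compare with one classifier. Under concept drift a stronger benchmark is appropriate. Let $L_k^*$ be the least cost obtainable by cutting the stream into at most $k$ intervals and using one member of $\mathcal H$ on each.

We restart base learners on a geometric schedule [22], [23], with time measured in active rounds. Copy $0$ starts at the beginning and is never removed. For $a\ge1$, copy $a$ starts after active round $a$ and lives for $2^{\nu}$ active rounds, where $2^\nu$ is the largest power of two dividing $a$. Only $O(\log(i+1))$ copies are alive at active round $i$.

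The copies are trained on active examples only. After active round $i$, the models of all copies trained in that round are stored. As before, a fraction $1/(i+1)$ of the weight is then spread uniformly over all stored models.

**Theorem 4.** *Let $\mathcal H$ and the base learner be as in Theorem 2. Let $n\ge2$ and $1\le k\le n$, and take $\varepsilon=\min\{1/8,(k/n)^{1/(d+2)}\}$. For every $C\ge1$ and every stream with $N^+\le n$, this variant has expected cost at most*
$$
L_k^*+O_d\left(k^{\frac1{d+2}}\,n^{\frac{d+1}{d+2}}\ln^{d+2}n\right).
$$

Wang and Pineau identify long gaps between minority examples as the main obstacle to tracking drift. The lengths of those gaps do not enter this bound.

## 8 Conclusions

For error-minimizing base learners of finite Littlestone dimension, a vote over past models turns agreement with batch training into a guarantee on online predictions. When the class contains the all-negative classifier, the gap is controlled by the number of minority examples. Its exponent $(d+1)/(d+2)$ is optimal for resampling ensembles of polynomial size with rates bounded away from zero. It remains to determine the logarithmic factors, and whether the error-driven rates of online boosting allow a better exponent with few base learners.

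## Supplementary Materials

### A. Two lemmas

Consider $q\ge1$ labeled examples, and let $e_i(h)\in\{0,1\}$ indicate that $h$ errs on the $i$th. Throughout, $0<\varepsilon\le1/8$.

**Lemma 1 (covering).** *Let $g_0,\dots,g_q$ belong to a class of Littlestone dimension at most $d$. Suppose that $0=U_0\le U_1\le\dots\le U_q\le L$ and*
$$
\sum_{i=a+1}^{b}e_i(g_b)\le U_b-U_a+\sigma\qquad(0\le a<b\le q). \tag{2}
$$
*Let $K$ be as in (1). Then there is a sequence $j_1,\dots,j_q$, with $0\le j_i<i$, that changes value at most $K$ times and satisfies*
$$
\sum_{i=1}^q e_i(g_{j_i})\le\varepsilon q+(1+\varepsilon)(U_q+K\sigma)+K. \tag{3}
$$

*Proof.* Call an interval $(a,b]$ *covered* if some $j\le a$ satisfies
$$
\sum_{i=a+1}^b\big(e_i(g_j)-\varepsilon\big)\le(1+\varepsilon)(U_b-U_a+\sigma). \tag{4}
$$
Empty intervals are covered.

*Step 1: a greedy partition.* Put $b_1=q$. Given $b_l$, let $a_l$ be the least $a\ge0$ for which $(a,b_l]$ is covered. Stop if $a_l=0$, and otherwise put $b_{l+1}=a_l-1$. Let $S$ be the set of all the $b_l$. By the minimality of each $a_l$,
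$$
(a,b]\text{ is not covered whenever }a<b\text{ and }a,b\in S. \tag{5}
$$

The intervals $(a_l,b_l]$ and the single rounds $a_l\ge1$ partition $\{1,\dots,q\}$. On each interval use an index that satisfies (4). On each single round keep the preceding index, or use $0$ in round $1$. This sequence has $j_i<i$ and changes value at most $|S|$ times. Summing (4) gives (3) with $|S|$ in place of $K$. It remains to prove $|S|\le K$.

*Step 2: every subset of $S$ splits.* Put
$$
\Gamma=1+\ln(2L+2\sigma+1),\qquad\gamma=\frac{\varepsilon}{4\Gamma}.
$$
Let $S'\subseteq S$ have $s\ge2$ elements. We claim that there is an instance $x$ such that each of the two values of $g_j(x)$ is taken by at least $\gamma s$ indices $j\in S'$.

Let $P$ consist of the $\lfloor s/2\rfloor$ smallest elements of $S'$, and let $Q$ consist of the others. Both sets have at least $s/3$ elements. Put $a=\max P$. For $i>a$, let $\bar e_i$ be the average of $e_i(g_j)$ over $j\in P$. Call round $i$ *heavy* if $\bar e_i>\varepsilon$.

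Fix $b\in Q$ and write $D_b=U_b-U_a+\sigma$. By (5), inequality (4) fails for every $j\in P$. Averaging over $P$ gives
$$
\sum_{i=a+1}^b(\bar e_i-\varepsilon)>(1+\varepsilon)D_b.
$$
Only heavy rounds contribute positive terms, and each contributes at most one. Hence $(a,b]$ contains at least
$$
r_b=\lfloor(1+\varepsilon)D_b\rfloor+1
$$
heavy rounds. By (2), $g_b$ errs on at most $D_b<r_b/(1+\varepsilon)$ of the first $r_b$ of them. It is therefore correct on at least $r_b\varepsilon/(1+\varepsilon)$ of them.

Let $r^*=\max_{b\in Q}r_b$, so that $r^*\le2L+2\sigma+1$. For $r\le r^*$, give the $r$th heavy round after $a$ the weight $1/r$. The total weight is at most $\Gamma$. Each of the first $r_b$ heavy rounds has weight at least $1/r_b$, so every $g_b$ with $b\in Q$ is correct on weight at least $\varepsilon/(1+\varepsilon)$.

Averaging over $Q$, we find a heavy round on which $g_b$ is correct for at least
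$$
\frac{\varepsilon|Q|}{(1+\varepsilon)\Gamma}\ge\gamma s
$$
indices $b\in Q$. Since the round is heavy, $g_j$ is wrong on it for more than $\varepsilon|P|\ge\gamma s$ indices $j\in P$. Its instance proves the claim.

*Step 3: the dimension bound.* We show by induction on $l\ge0$ that if $S'\subseteq S$ and $|S'|>\gamma^{-l}$, then $\{g_j:j\in S'\}$ shatters a tree of depth $l+1$. For $l=0$, Step 2 gives an instance on which both values occur. For $l\ge1$, it splits $S'$ into two parts, each larger than $\gamma^{-(l-1)}$. Place the splitting instance at the root and attach the trees shattered by the two parts.

No tree of depth $d+1$ is shattered. Hence $|S|\le\gamma^{-d}=K$. ∎

The second lemma is the usual fixed-share estimate [18], [19]. Number the active rounds $1,\dots,q$, and let $z_i$ be the value of $|f_t-y_t|$ in active round $i$. Thus $z_i$ is the total weight of the stored models that err in that round.

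**Lemma 2.** *Suppose that at most $(i+1)^\alpha$ models are stored after active round $i$. Consider any sequence of models, each already stored when it is used, that switches at most $s$ times and makes $E$ errors on the active rounds. Then*
$$
\sum_{i=1}^q z_i\le(1+\varepsilon)E+\frac{(\alpha+1)s+1}{\varepsilon}\ln q.
$$

*Proof.* Follow the weight of the model used by the sequence, which is initially one. In round $i$ it is divided by the normalizer $1-\varepsilon z_i$, and it is multiplied by $1-\varepsilon$ if the model errs.

For $i<q$, sharing retains at least the fraction $i/(i+1)$ of this weight, and the product of these fractions is $1/q$. At a switch, the new model has weight at least $q^{-\alpha-1}$, hence at least $q^{-\alpha-1}$ times the weight of the old model. Since no weight exceeds one,
$$
\prod_{i=1}^q(1-\varepsilon z_i)\ge(1-\varepsilon)^E\,q^{-(\alpha+1)s-1}.
$$
Take logarithms, and use $\ln(1-\varepsilon z_i)\le-\varepsilon z_i$ and $-\ln(1-\varepsilon)\le\varepsilon(1+\varepsilon)$. ∎

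### B. Upper bounds

**Proof of Theorem 1.** Let $A=\sum_t|\hat y_t-y_t|$. Inactive rounds have zero loss, so we may assume that there are $q\ge1$ active rounds. The loss in active round $i$ is at most $(z_i-2\varepsilon)/(1-4\varepsilon)$. Therefore
$$
(1-4\varepsilon)A+2\varepsilon q\le\sum_{i=1}^q z_i. \tag{6}
$$

Let $U_i$ be the least number of errors of a member of $\mathcal H$ on the prefix of the stream ending at active round $i$, and let $U_0=0$. These numbers are nondecreasing and $U_q\le L^*$. For $a<b$, the model $g_b$ makes at most $U_b+\sigma$ errors on the longer prefix and at least $U_a$ on the shorter one. This proves (2).

Apply Lemma 1, and then Lemma 2 with $\alpha=1$. Since $K\ge1$,
$$
\sum_{i=1}^q z_i\le(1+\varepsilon)\varepsilon q+(1+\varepsilon)^2(L^*+K\sigma)+(1+\varepsilon)K+\frac{3K}{\varepsilon}\ln q. \tag{7}
$$
Concavity of the logarithm gives
$$
\ln q\le\ln\frac{4K}{\varepsilon^2}-1+\frac{\varepsilon^2q}{4K}.
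$$
Substitute this in (7) and combine with (6). Using $\varepsilon\le1/8$ and $(1+\varepsilon)K\le3K/\varepsilon$, we obtain
$$
(1-4\varepsilon)A+\frac{\varepsilon q}{8}\le(1+\varepsilon)^2(L^*+K\sigma)+\frac{3K}{\varepsilon}\ln\frac{4K}{\varepsilon^2}.
$$
We have $1-4\varepsilon\ge1/2$ and $(1+\varepsilon)^2/(1-4\varepsilon)\le1+13\varepsilon\le3$. The right side is thus at most $(1-4\varepsilon)B$, which gives both assertions. ∎

**Proof of Theorem 2.** Example $t$ is kept with probability $c(y_t)$, independently of $\hat y_t$. The expected cost therefore equals the expected unweighted loss on the kept examples. Discarded examples do not change the state, so Theorem 1 applies to every realization of the kept stream.

Let $L'$ be the least number of errors on the kept stream. The all-negative classifier shows that $L'\le n$ always. The classifier attaining $L^*$ shows that $\mathbb EL'\le L^*$. With $L=n$ and $\sigma=0$ in (1), the regret is at most
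$$
13\varepsilon n+\frac{6K}{\varepsilon}\ln\frac{4K}{\varepsilon^2}
=O_d\left(\varepsilon n+\frac{\ln^{d+1}n}{\varepsilon^{d+1}}\right).
$$
The stated $\varepsilon$ balances the two terms unless it equals $1/8$, in which case $n$ is bounded in terms of $d$. Finally, $B=O_d(n)$ and $1/\varepsilon=O_d(n^{1/(d+2)})$, which bounds the number of stored models. ∎

**Proof of Corollary 1.** The derivation of (7) does not use the rule that selects active rounds. Here $q=N$, and the expected number of errors is $\sum_i z_i$. With $L=N$ and $\sigma=0$, inequality (7) gives regret $O_d(\varepsilon N+\varepsilon^{-d-1}\ln^{d+1}N)$. ∎

**Proof of Theorem 4.** Fix the kept stream, and let $L_k'\le n$ be the least number of errors on it using at most $k$ intervals. Assume that there are $q\ge1$ active rounds, since otherwise the loss is zero.

The optimal intervals partition the active rounds. Refine this partition into $J\le2k\log_2(2q)$ dyadic intervals $(a,a+2^r]$ with $2^r\mid a$. Copy $a$ is alive throughout such an interval and is trained on exactly its prefixes. Its models therefore satisfy (2) with $\sigma=0$, where the $U$'s are the optimal error counts on those prefixes.

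Apply Lemma 1 to each dyadic interval, with $L=n$ and with the untrained model as $g_0$. The optimal error counts of these intervals sum to at most $L_k'$. Concatenating the resulting sequences gives at most $2JK$ switches and at most
$$
\varepsilon q+(1+\varepsilon)L_k'+JK
$$
errors.

At most $i$ models are added in active round $i$, so Lemma 2 applies with $\alpha=2$. Together with (6), it shows that the loss $A$ on the kept stream satisfies
$$
(1-4\varepsilon)A+\tfrac78\varepsilon q\le(1+\varepsilon)^2L_k'+O\left(\frac{kK}{\varepsilon}\ln^2(2q)\right).
$$
For $F\ge1$,
$$
\sup_{q\ge1}\left(F\ln^2(2q)-\tfrac78\varepsilon q\right)=O\left(F\ln^2(F/\varepsilon)\right).
$$
Consequently
$$
A\le L_k'+13\varepsilon n+O_d\left(k\varepsilon^{-d-1}\ln^{d+2}n\right).
$$
As in Theorem 2, the expected cost is $\mathbb EA$, and $\mathbb EL_k'\le L_k^*$. Substituting $\varepsilon$ finishes the proof. ∎

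### C. Proof of Theorem 3

We draw a stream and a class at random, and at the end fix one realization. Put
$$
\ell=\ln(2Mn),\quad R=\lceil512\ell\rceil,\quad\Lambda=\left\lceil\frac{1024\ell}{\lambda}\right\rceil,\quad
\beta=\left\lfloor\left(\frac{n}{516\,d\,(2R)^d\Lambda^2}\right)^{\frac1{d+2}}\right\rfloor.
$$
For sufficiently large $\kappa_d'$, the assumption on $n$ gives $\beta\ge1$. Define $\Delta_k=\Lambda\beta^k$ and $Z=256\Delta_1^2$.

**The stream and the class.** Let $x_t=t$, and draw the labels independently with $\Pr(y_t=1)=\pi=1/(C+1)$. A *window of size $W$* is a run of $W/\pi$ consecutive examples. It contains $W$ positives on average.

Take an ordered tree whose root has height $d$ and whose leaves have height $0$. Each internal node has $2\beta R$ children. There are $R$ children at each *step* $j=0,\dots,2\beta-1$, ordered by step. Visit the non-root nodes in depth-first preorder, and allocate consecutive windows as follows.

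- A node $v$ at step $j$, whose parent has height $k$, receives a window of size $j\Delta_k$, called its *ramp*. Its block $B_v$ contains the positive examples of this window.
- A leaf then receives a *noise window* of size $Z$. All examples of this window are added to its block.

Let $h_v$ be the indicator of the union of the blocks on the path from the root to $v$. The root gives the all-negative classifier. Let $\mathcal H$ consist of all the $h_v$. The base learner returns the classifier of the first node in preorder that minimizes training error. It is a lossless error minimizer.

The blocks are disjoint. On a noise-free stream, a learner that knows the class can predict with the deepest node known to lie on the target path. Each mistake reveals a deeper node, so it makes at most $d$ mistakes. Hence $\mathcal H$ has Littlestone dimension at most $d$. No two instances are shattered, since two nodes are either incomparable or one is an ancestor of the other.

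The total size $W_{\rm tot}=\mathbb EN^+$ of the windows satisfies
$$
W_{\rm tot}\le\sum_{k=1}^d(2\beta R)^{d-k+1}\,2\beta\Delta_k+(2\beta R)^dZ
\le258\,d\,(2R)^d\Lambda^2\beta^{d+2}\le\frac n2.
$$
The tree has at most $n$ nodes.

**Scores.** For member $m$, put $w_{m,t}=k_{m,t}/\lambda_m$. Add an index $m=0$ with $w_{0,t}=c(y_t)$. In all cases $\mathbb E[w_{m,t}\mid y_t]=c(y_t)$.

The *$m$-score* of a set of examples is the sum of $w_{m,t}(2y_t-1)$ over the set. The score of a node is the score of the set on which its classifier equals one. Member $m$ returns the first node with the largest $m$-score on the examples seen so far. Moreover, $L^*$ equals $N^+$ minus the largest final $0$-score.

Let $\mathcal G$ be the event that $N^+\le n$ and that the following hold for all $m=0,\dots,M$.

- **(a)** In every ramp of size $j\Delta_k$, the positives have $m$-score within $\Delta_k/2$ of $j\Delta_k$.
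- **(b)** In every group of $R$ sibling leaves at the same step, some noise window has $m$-score at least $2\Delta_1$.

**Lemma 3.** $\Pr(\mathcal G^c)\le1/(4n^2)$.

*Proof.* Fix $m$ and drop the indices. For $|s|\le\lambda/2$, we have $\mathbb E[e^{sw}\mid y=1]\le e^{s+s^2/\lambda}$. For Poisson counts this follows from $e^u\le1+u+u^2$ on $[-1,1]$. In the other cases $w=1$. The same inequality then gives
$$
\mathbb Ee^{swy}\le\exp\big(\pi(s+4s^2/\lambda)\big).
$$
Thus the score $X$ of the positives in a window of size $W\le2\beta\Delta_k$ satisfies $\mathbb Ee^{s(X-W)}\le e^{4Ws^2/\lambda}$. Markov's inequality with $s=\pm\lambda/(32\beta)$ yields
$$
\Pr\left(|X-W|>\frac{\Delta_k}2\right)\le2e^{-\lambda\Delta_k/(128\beta)}\le2e^{-\lambda\Lambda/128}\le2e^{-8\ell}.
$$

The score $Y$ of a noise window is a sum of $Z/\pi$ independent copies of $\xi=w(2y-1)$. These have mean $\pi-(1-\pi)/C=0$. Let $\mu=1+1/\lambda_m$ for Poisson counts, and $\mu=1$ otherwise. In the Poisson case, with $c=c(y)\le1$,
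$$
\mathbb E[w^4\mid y]=c^4+\frac{6c^3}{\lambda_m}+\frac{7c^2}{\lambda_m^2}+\frac{c}{\lambda_m^3}\le3c\mu^3.
$$
The last bound also holds in the other cases, where $0\le w\le1$. Since $\mathbb Ec(y)=2\pi$ and $\mathbb E[w^2\mid y=1]=\mu$, we get $\mathbb E\xi^4\le6\pi\mu^3$ and $\mathbb E\xi^2\ge\pi\mu$.

Put $V=\mathbb EY^2$, so that $V\ge Z\mu$. As $Z\ge6\mu$,
$$
\mathbb EY^4\le3V^2+6Z\mu^3\le4V^2.
$$
Hölder's inequality gives $\mathbb E|Y|\ge V^{3/2}/(\mathbb EY^4)^{1/2}\ge\sqrt V/2$. Because $Y$ has mean zero, Cauchy–Schwarz gives
$$
\frac{\sqrt V}4\le\mathbb E\max(Y,0)\le\frac{\sqrt V}8+\sqrt{V\Pr(Y\ge\sqrt V/8)}.
$$
Since $\sqrt V/8\ge2\Delta_1$, it follows that $\Pr(Y\ge2\Delta_1)\ge1/64$. Different windows are independent, so a given group violates (b) with probability at most $e^{-R/64}\le e^{-8\ell}$.

Chernoff's bound gives $\Pr(N^+>n)\le e^{-n/6}$. A union bound now yields
$$
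\Pr(\mathcal G^c)\le3(M+1)n(2Mn)^{-8}+e^{-n/6}\le\frac1{4n^2},
$$
where we used $n\ge516$. ∎

**Lemma 4.** *Suppose that $\mathcal G$ holds. Fix $m$, a node $u$ of height $k\ge1$, and a step $j$. Some node in the subtree of a step-$j$ child of $u$ has final $m$-score exceeding that of $u$ by at least $(j+\frac32)\Delta_k$.*

*Proof.* By (a), the ramp of any step-$j$ child contributes at least $(j-\frac12)\Delta_k$. If $k=1$, then by (b) the noise window of one such child contributes a further $2\Delta_1$. If $k>1$, apply the statement inductively to one such child and its last step. This gives a further contribution of at least $(2\beta+\frac12)\Delta_{k-1}\ge2\Delta_k$. ∎

Applying Lemma 4 to the root, its last step and $m=0$, we obtain
$$
L^*\le N^+-2\Delta_{d+1}\qquad\text{on }\mathcal G. \tag{8}
$$

Let $\tau_v$ be the number of examples allocated up to the end of the ramp of $v$, with $\tau_v=0$ for the root. Call $v$ *settled* at time $t$ if $\tau_v\le t$. The positions of all windows are fixed, so the classifier of a settled node is determined by $y_1,\dots,y_t$.

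**Lemma 5.** *On $\mathcal G$, every member returns a settled node at every time.*

*Proof.* Let $v$ be unsettled at time $t$. Let it be at step $j$, and let its parent $u$ have height $k$. If no example in the ramp of $v$ has been seen, then $v$ and $u$ have the same current score, and $u$ comes first.

Otherwise $t$ lies inside this ramp, so $j\ge1$. The score of $u$ is already final. Positives make nonnegative contributions, so by (a) the current score of $v$ exceeds that of $u$ by at most $(j+\frac12)\Delta_k$. All subtrees of the step-$(j-1)$ children of $u$ are complete. By Lemma 4, one of their nodes exceeds $u$ by at least $(j+\frac12)\Delta_k$, and it precedes $v$.

In both cases $v$ is not the first maximizer. ∎

**The regret.** Let $A$ be the cost of the ensemble. Let $A'$ be its cost, with the same labels and random draws, when each member instead returns the first maximizer among the *settled* nodes. By Lemma 5, $A=A'$ on $\mathcal G$.

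In the modified run, everything available before round $t$ is independent of $y_t$. Whatever the prediction, its expected cost is
$$
\pi(1-\hat y_t)+\frac{1-\pi}{C}\,\hat y_t=\pi.
$$
Hence $\mathbb EA'=W_{\rm tot}=\mathbb EN^+$.

Also $A'\le N^++N/C$, where $N/C\le2W_{\rm tot}\le n$ and $\mathbb E(N^+)^2\le W_{\rm tot}^2+W_{\rm tot}\le n^2$. Thus $\mathbb E(A')^2\le4n^2$. By Cauchy–Schwarz and Lemma 3, $\mathbb E[A'\mathbf 1_{\mathcal G^c}]\le1$.

Use (8) on $\mathcal G$, and the bound $A-L^*\ge-N^+$ elsewhere. This gives
$$
\begin{aligned}
\mathbb E\big[(A-L^*)\mathbf 1_{\{N^+\le n\}}\big]
&\ge\mathbb E[A'\mathbf 1_{\mathcal G}]-\mathbb EN^++2\Delta_{d+1}\Pr(\mathcal G)\\
&\ge2\Delta_{d+1}\Pr(\mathcal G)-1\ \ge\ \Delta_{d+1}.
\end{aligned}
$$
Some label sequence with $N^+\le n$ therefore has regret at least $\Delta_{d+1}$, with the expectation taken over the ensemble's randomness only. This sequence fixes the stream, the class and the base learner. Finally,
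$$
\Delta_{d+1}=\Lambda\beta^{d+1}\ge\frac{n^{\frac{d+1}{d+2}}}{2^{d+1}\cdot516\,d\,(2R)^d\Lambda}\ge\kappa_d\,\frac{\lambda\,n^{\frac{d+1}{d+2}}}{\ell^{\,d+1}}.
$$
This proves Theorem 3. ∎
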